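\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opt}{\psi^{*}}
\newcommand{\haus}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{defin}{Definition}

\title{\textbf{The Boundaries of Divergence Maximizing Quantizers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error analysis of empirical divergence maximization (EDM) compares a learned quantizer with the best rule whose cell boundaries satisfy a box-counting condition.
This paper asks how much boundary regularity is forced by maximizing the Kullback-Leibler divergence itself.
For Lipschitz likelihood ratios, we show that the box-counting condition always holds, with a constant of sharp order $L^{3/2}$ for $L$ levels, and we characterize the rules that can be optimal.
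For $C^2$ ratios, optimal boundaries have bounded total curvature. They are free of singularities in the plane, and in higher dimensions their singular set has codimension at least two, which is sharp.
We then let $L$ grow.
In three dimensions, the optimal thresholds lock into a universal position around a nondegenerate critical value of the ratio. The position is a zero of a Hurwitz zeta function, and it keeps the boundary away from the critical point.
In four or more dimensions there is no universal position, and a singularity can recur for infinitely many $L$.
\end{abstract}

\section{Introduction}
When data are quantized before a hypothesis test, a standard design criterion is the Kullback-Leibler (KL) divergence between the two quantized distributions.
The optimal quantizer thresholds the likelihood ratio~\cite{tsitsiklis}, so its cells are bounded by level sets.
This says little about their shape, because every closed set is a level set of some $C^\infty$ function.
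Sard's theorem controls almost every level, but the optimal thresholds are finitely many particular numbers, dictated by the distributions.

The shape matters once a quantizer has to be stored or learned.
Lexa~\cite{lexa} introduced \emph{empirical divergence maximization} (EDM), which learns a quantizer on a dyadic partition by means of the Flynn and Gray algorithm~\cite{flynn}.
To bound the approximation error, he takes as benchmark the best rule in a class, called PC, whose boundaries satisfy a box-counting condition.
Such conditions are customary assumptions in classification~\cite{castro,scott}, where the threshold is fixed in advance by priors and costs.
A divergence maximizing quantizer, however, chooses its own thresholds.
In this paper, we ask whether it chooses thresholds whose level sets are regular.
To a large extent it does, and the extent depends on the dimension.

The closest earlier work concerns the probability, rather than the geometry, of cell boundaries.
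For squared error, the Voronoi boundaries of an optimal codebook have probability zero~\cite[Thm.~4.2]{graf}, and Levrard~\cite[Prop.~4 and Cor.~1]{levrard18} proved that their $h$-neighborhoods have probability $O(h)$.
Our starting point is the KL form of this inequality.
In that setting the boundaries are hyperplanes, so the question of their regularity does not arise.
The idea that minimality bounds the integral of $1/|\nabla u|$ over a level set, and thereby excludes crossings in the plane, comes from work on free boundary problems by Monneau and Weiss~\cite{monneau} and Chanillo, Kenig and To~\cite{chanillo}.
Their function $u$ solves an elliptic equation, whereas our likelihood ratio solves none.

For many levels, high-rate theory gives the limiting density of the thresholds~\cite{panter,poor}, the sizes and probabilities of individual cells~\cite{delattre,glp}, and the leading term of the loss for general Bregman divergences~\cite{boutoille}.
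Shifting all nearby thresholds by a fraction of one step changes none of these quantities to leading order, yet it decides whether a boundary is singular.
We know of no earlier result that determines this fraction.

To formalize the problem, let $P$ and $Q$ have densities $p$ and $q$ on $\Omega=[0,1]^d$, and put $r=p/q$.
A \emph{rule} is a measurable function $\phi:\Omega\to(0,\infty)$ with at most $L\geq2$ values, called its levels.
As in~\cite{lexa}, its merit is
\begin{equation*}
D(\phi):=1+\int\log\phi~dP-\int\phi~dQ .
\end{equation*}
For fixed cells, the maximum of $D$ over the levels is the KL divergence between the quantized distributions.
We call $\opt$ \emph{optimal} if it maximizes $D$ over all rules, with no constraint on boundaries.
We show that (i) Lipschitz ratios produce exactly the PC rules that meet two evident side conditions; (ii) $C^2$ ratios produce boundaries of bounded total curvature, without singularities when $d=2$; (iii) when $d=3$, a nondegenerate singularity can occur for only finitely many $L$; and (iv) when $d\geq4$, it can occur for infinitely many.

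\section{Optimal Quantization Rules}
The following is assumed throughout.

\medskip
\noindent\textbf{Condition 1.}
The density $q$ lies between two positive constants, and $r$ is continuous with range $[m,M]$, where $0<m<M$.

\subsection{Expressing divergence loss as a distortion}
Let $b(u,c)=u\log(u/c)-u+c$. The divergence lost by a rule is
\begin{equation*}
E(\phi):=D_{KL}(P\Vert Q)-D(\phi)=\int b(r,\phi)~dQ .
\end{equation*}
We are thus quantizing the law $\mu$ of $r$ under $Q$ with a Bregman distortion~\cite{banerjee}.
We need three elementary facts.
First,
\begin{equation}\label{equ:quad}
\frac{(u-c)^2}{2M}\leq b(u,c)\leq\frac{(u-c)^2}{2m},\qquad u,c\in[m,M].
\end{equation}
Second, if a set $A$ has \emph{centroid} $\bar c=P(A)/Q(A)$, then
\begin{equation}\label{equ:centroid}
\int_A b(r,c)~dQ=\int_A b(r,\bar c)~dQ+Q(A)\,b(\bar c,c).
\end{equation}
Third, two levels $c<c'$ tie at their logarithmic mean $t=(c'-c)/\log(c'/c)$:
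\begin{equation}\label{equ:tie}
b(u,c')-b(u,c)=(t-u)\log(c'/c).
\end{equation}
Since $\sqrt{cc'}\leq t\leq(c+c')/2$, this mean satisfies
\begin{equation}\label{equ:ratio}
1\leq\frac{c'-t}{t-c}\leq\sqrt{c'/c}.
\end{equation}

\subsection{Thresholds and boundaries}
Given levels $c_1<\dots<c_L$, let the \emph{threshold} $t_i$ be the logarithmic mean of $c_i$ and $c_{i+1}$.
Put $t_0=m$, $t_L=M$, $I_i=[t_{i-1},t_i]$ and $\Delta_i=c_{i+1}-c_i$.
We call the levels \emph{stationary} if each $c_i$ is the mean of $\mu$ on $I_i$.
These are the fixed points of the Flynn and Gray iteration.

An optimal rule exists because $\int\min_i b(u,c_i)\,d\mu$ is continuous on $[m,M]^L$.
The support of $\mu$ is all of $[m,M]$, so an additional level always lowers the loss.
An optimal rule therefore has exactly $L$ cells $R_i=\{\opt=c_i\}$ of positive probability $w_i=Q(R_i)$.
By~\eqref{equ:centroid}, $c_i$ is the centroid of $R_i$, and by~\eqref{equ:tie}, $r\in I_i$ almost everywhere on $R_i$.
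Write
\begin{equation*}
T=\{t_1,\dots,t_{L-1}\},\qquad\Gamma=\{x\in\Omega:r(x)\in T\}.
\end{equation*}
The set $\Gamma$ is null, by~\eqref{equ:exchange} below.
Hence optimal levels are stationary, and we take the version of $\opt$ that equals $c_i$ wherever $r\in I_i\setminus T$, breaking ties downward.
It is locally constant off $\Gamma$.

\begin{defin}[PC class~\cite{castro,lexa}]
A rule belongs to $\mathrm{PC}(\beta)$ if it is locally constant outside a set that, for each $0<\rho\leq1$, can be covered by at most $\beta\rho^{-(d-1)}$ balls of diameter $\rho$.
\end{defin}

\section{Boundary Regularity}\label{sect:reg}
In this section, $C$ denotes constants that depend only on $d$, $m$, $M$, the bounds on $q$, and the smoothness bound $\Lambda$.

\subsection{Lipschitz likelihood ratios}
The first result shows that the box-counting condition is a consequence of optimality, and that for Lipschitz ratios no stronger regularity follows.

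\begin{theorem}[Characterization of optimal rules]\label{thm:pc}
\leavevmode
\begin{enumerate}
\item[(a)] If $r$ is $\Lambda$-Lipschitz, every optimal rule belongs to $\mathrm{PC}(CL^{3/2})$.
\item[(b)] Fix $Q$, and let $\psi$ be a rule taking each of the values $c_1<\dots<c_L$ with positive probability.
Then $\psi$ is optimal for some $P$ with a Lipschitz likelihood ratio if and only if, after a change on a null set,
\begin{enumerate}
\item[(i)] $\psi\in\mathrm{PC}(\beta)$ for some $\beta$;
\item[(ii)] $\int\psi\,dQ=1$; and
\item[(iii)] the cells $\{\psi=c_i\}$ and $\{\psi=c_j\}$ have disjoint closures when $|i-j|\geq2$.
\end{enumerate}
In that case $P$ can be chosen so that $\psi$ is the only optimal rule, up to null sets.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:pc}.
Part (a) has no analogue for the Bayes classifier, whose boundary can have positive volume even when $p$ and $q$ are $C^\infty$.

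\subsection{Twice differentiable likelihood ratios}
Let $\Gamma^\circ=\Gamma\cap(0,1)^d$, and let $\Sigma=\{x\in\Gamma^\circ:\nabla r(x)=0\}$.
When $r$ is $C^2$, the set $\Gamma^\circ\setminus\Sigma$ is a $C^2$ hypersurface, so all interior singularities of the boundary lie in $\Sigma$.
We write $\mathrm{II}$ for the second fundamental form of this hypersurface and $\haus^k$ for Hausdorff measure.

\begin{theorem}[Curvature and singularities]\label{thm:curv}
Let $d\geq2$, and suppose $r$ is $C^2$ with gradient and Hessian bounded by $\Lambda$. Every optimal rule has the following properties.
\begin{enumerate}
\item[(a)] $\int_{\Gamma^\circ\setminus\Sigma}(1+|\mathrm{II}|)~d\haus^{d-1}\leq CL^{3/2}$.
\item[(b)] For $0<\rho\leq1$, the set $\Sigma$ can be covered by $CL^{3/2}\rho^{-(d-2)}$ balls of diameter $\rho$.
\item[(c)] If $d=2$, each point of $\Sigma$ is an isolated point of $\Gamma$.
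After $\opt$ is changed at these finitely many points, its boundary in the open square is an embedded one-dimensional $C^2$ manifold containing at most $CL^{3/2}$ closed curves.
\end{enumerate}
\end{theorem}
Thus optimal boundaries in the plane never cross, form cusps, or accumulate at an interior point.
No nondegeneracy of $r$ is assumed.
The proof is in Appendix~\ref{app:curv}.
The next result, proved in Appendix~\ref{app:sharp}, shows that the exponent $3/2$, the two derivatives, and the codimension are all best possible.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $Q$ be uniform.
\begin{enumerate}
\item[(a)] For suitable fixed $m$, $M$, $\Lambda$ and each large $L$, there are ratios for which the order $L^{3/2}$ is attained in Theorem~\ref{thm:pc}(a), and ratios for which it is attained in Theorem~\ref{thm:curv}(a) and (c).
\item[(b)] For $d=2$ and each $0<\alpha<1$, there is a $C^{1,\alpha}$ ratio whose optimal two-level rule has two crossing lines as its boundary.
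\item[(c)] For each $d\geq3$, there is a $C^\infty$ ratio whose optimal two-level rule has the following property.
The open cell $\{r<t_1\}$ has infinitely many components, and they accumulate at every point of a set of positive $\haus^{d-2}$ measure.
\end{enumerate}
\end{theorem}

\section{Thresholds Near a Critical Value}
We now fix $P$ and $Q$, let $L$ grow, and follow the thresholds near a single critical value of $r$.

\medskip
\noindent\textbf{Condition 2.}
The densities are $C^\infty$ and $m<v<M$.
The level set $\{r=v\}$ contains exactly one critical point $x_0$ of $r$, which is interior and nondegenerate.
The level set meets every proper face of $\Omega$ transversally; in particular, it contains no vertex.
\medskip

The \emph{index} of $x_0$ is the number of negative eigenvalues of the Hessian there.
For each $L$, take any optimal rule and find the $j$ with $t_{j-1}\leq v<t_j$.
We define the \emph{phase}
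\begin{equation*}
\theta_L:=\frac{t_j-v}{t_j-t_{j-1}}\in(0,1].
\end{equation*}
The point $x_0$ lies on $\Gamma$ exactly when $\theta_L=1$.

\subsection{Two and three dimensions}
As levels are added, more and more thresholds fit below $v$, and one might expect the phase to wander through $(0,1]$.
Instead it converges.
Let $\zeta(s,y)$ be the Hurwitz zeta function.
We show in Appendix~\ref{app:lock} that $y\mapsto\zeta(-\frac32,y)$ has exactly two zeros $\theta_-<\theta_+$ in $(0,1)$.
Numerically, $\theta_-\approx0.359$ and $\theta_+\approx0.902$.

\begin{theorem}[Phase locking]\label{thm:lock}
Suppose Condition 2 holds.
\begin{enumerate}
\item[(a)] If $d=2$ and $x_0$ is a saddle, then $\theta_L\to\frac12$.
\item[(b)] If $d=3$, then $\theta_L$ converges to a limit that depends only on the index of $x_0$:
\begin{center}
\begin{tabular}{l|cccc}
index & $0$ & $1$ & $2$ & $3$\\ \hline
$\lim\theta_L$ & $\theta_+$ & $1-\theta_-$ & $\theta_-$ & $1-\theta_+$
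\end{tabular}
\end{center}
\end{enumerate}
\end{theorem}
None of these limits equals one.
Consequently, if $d=3$ and $r$ has finitely many critical values in $(m,M)$, each satisfying Condition 2, then for all large $L$ every optimal boundary is a smooth surface in the open cube.

\subsection{Four or more dimensions}
The following heuristic explains the role of the dimension.
A critical point gives the density of $\mu$ a singularity of order $|u-v|^{d/2-1}$.
If the step size near $v$ is $\delta$, the loss therefore depends on the phase through a term of order $\delta^{2+d/2}$.
Changing the phase requires stretching the steps on one side of $v$ and compressing them on the other, at a cost of order $\delta^4$.
The first effect dominates only when $d<4$.
The next theorem, proved in Appendix~\ref{app:four}, confirms that three is the last dimension with a universal phase.

\begin{theorem}[Arbitrary phases]\label{thm:four}
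Let $d\geq4$, and let $\vartheta_1,\vartheta_2,\ldots$ be any sequence in $(0,1]$.
There exist $P$, $Q$ and $v$ satisfying Condition 2, with $x_0$ a saddle of index two, such that the optimal rule is unique for every $L$ and $\theta_{L_k}=\vartheta_k$ along some sequence $L_1<L_2<\cdots$.
\end{theorem}
Taking $\vartheta_k=1$ for all $k$ gives one pair of smooth densities whose optimal boundary has a conical singularity for infinitely many $L$.

\section{Application: Dyadic encoding and a bimodal example}
EDM represents its rules on recursive dyadic partitions of depth $J$.
The approximation error in~\cite[Thm.~2]{lexa} is $O(2^{-J})$, measured against the best rule in a PC class.
For Lipschitz ratios, our results give a smaller error against the unrestricted optimum.

Let $d\geq2$.
Starting from $\Omega$, split every closed dyadic cube that meets $\Gamma$, down to depth $J$.
The covering bound for $\Gamma$ in the proof of Theorem~\ref{thm:pc}(a) shows that there are at most $CL^{3/2}2^{(d-1)J}$ leaves.
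On each leaf, let $\phi$ be the value of $\opt$ at the center.
Then $\phi=\opt$ except where $\dist(r,T)\leq h:=\Lambda\sqrt d\,2^{-J}$.
At such a point, $\phi$ is the best level for some number within $h$ of $r$, so by~\eqref{equ:tie} the extra loss is at most $h\log(M/m)$.
Lemma~\ref{lem:margin} below now gives
\begin{equation*}
D(\opt)-D(\phi)\leq CL^{3/2}4^{-J}.
\end{equation*}

As an illustration of the finer results, let $Q$ be uniform on a large cube centered at the origin.
Let $P$ be an equal mixture of two Gaussians with identity covariance and means $\pm ae_1$, $a>1$, truncated to the cube.
Then $r$ is proportional to $e^{-|x|^2/2}\cosh(ax_1)$.
It has two maxima and a saddle of index $d-1$ at the origin, and after rescaling the cube, Condition 2 holds for $v=r(0)$.
In the plane, $\{r=v\}$ is a figure eight.
It is never part of an optimal boundary, whatever $a$ and $L$, and for large $L$ the value $v$ sits near the middle of its quantization interval.
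In three dimensions, the share of that interval lying above $v$ tends to about $35.9$ percent, for every $a>1$.

\section{Conclusion}
Maximizing the KL divergence selects regular level sets of the likelihood ratio.
For Lipschitz ratios, this supplies the box-counting condition used in the analysis of EDM.
For smoother ratios, it removes all interior singularities in the plane and, at high rate, the nondegenerate ones in three dimensions.
Our results concern the optimal rule for known distributions.
We have not studied how many training samples are needed before an empirical rule shows the same features.

\appendix
\section{Appendices}
We write $a\lesssim b$ if $a\leq Cb$, and $a\asymp b$ if also $b\lesssim a$.
The constants never depend on $L$, except in Lemma~\ref{lem:realize}, where $L$ is fixed.

\subsection{Proof of Theorem~\ref{thm:pc}}\label{app:pc}
The proof rests on two lemmas, one for each direction.
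Step 1 of the first is the KL version of Levrard's inequality~\cite{levrard18}.
The last paragraph of the proof of the second adapts the local growth estimate of~\cite[Prop.~2.2]{levrard15}.

\begin{lemma}\label{lem:margin}
If $r$ is $\Lambda$-Lipschitz, every optimal rule satisfies $Q(\dist(r,T)\leq h)\leq CL^{3/2}h$ for all $h>0$.
\end{lemma}
\begin{proof}
\textbf{Step 1.}
Let $A_i^-=R_i\cap\{r\geq t_i-h\}$ and $A_i^+=R_{i+1}\cap\{r\leq t_i+h\}$.
These sets cover $\{\dist(r,T)\leq h\}$ up to a null set.
Put $a=Q(A_i^-)$, and move $A_i^-$ into $R_{i+1}$.
By~\eqref{equ:tie}, the loss rises by at most $ah\Delta_i/m$.
The centroid of the enlarged cell lies at least $a(c_{i+1}-t_i)/(w_{i+1}+a)$ below $c_{i+1}$.
By~\eqref{equ:quad}, \eqref{equ:centroid} and~\eqref{equ:ratio}, moving the level to this centroid lowers the loss by $\gtrsim a^2\Delta_i^2/(w_{i+1}+a)$.
The net change cannot be negative, and $a\leq w_i$.
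The same argument applies to $A_i^+$, so
\begin{equation}\label{equ:exchange}
Q(A_i^{\pm})\lesssim h\,(w_i+w_{i+1})/\Delta_i .
\end{equation}
This step does not use the Lipschitz bound.
Since $\sum_iw_i=1$, it remains to prove that $\Delta_i\gtrsim L^{-3/2}$.

\textbf{Step 2.}
Let $W$ be the middle third of $[m,M]$. We claim that $\mu(I)\gtrsim|I|$ for all intervals $I\subset W$.
There are subcubes $S$ and $S+z$ of $\Omega$, of side $\gtrsim1$, on which $r$ lies below and above $W$, respectively.
For $x\in S$, the function $s\mapsto r(x+sz)$ on $[0,1]$ crosses $I$, so it spends time at least $|I|/(\Lambda\sqrt d)$ there.
Integrating over $x\in S$ shows that $\{r\in I\}$ has volume at least $|S||I|/(\Lambda\sqrt d)$.

\textbf{Step 3.}
Give $R_i$ the level $c_{i+1}$.
By~\eqref{equ:centroid}, this costs $w_ib(c_i,c_{i+1})\lesssim\Delta_i^2$ and leaves $L-1$ levels.
Some open subinterval of $W$ of length $|W|/L$ contains none of them.
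Use its midpoint $u_0$ as a new level on the set $\{|r-u_0|\leq\eta/L\}$, where $\eta>0$ is a small constant.
By~\eqref{equ:quad}, the integrand $b$ falls by $\gtrsim L^{-2}$ on this set, which has probability $\gtrsim1/L$ by Step 2.
Optimality gives $\Delta_i^2\gtrsim L^{-3}$.
\end{proof}

\begin{lemma}\label{lem:realize}
Fix $Q$. Let $g_1,\dots,g_{L-1}$ be continuous functions on $\Omega$ with $\{g_{i+1}\geq0\}\subset\{g_i>0\}$ and $Q(|g_i|\leq h)=O(h)$.
Suppose $\psi=c_1+\sum_i\Delta_i\mathbf 1_{\{g_i>0\}}$ takes each of the values $0<c_1<\dots<c_L$ with positive probability, and $\int\psi\,dQ=1$.
Then $\psi$ is the unique optimal rule for a likelihood ratio $r$ that is a $C^\infty$ function of $(x,g_1,\dots,g_{L-1})$.
Moreover, $r-t_i$ and $g_i$ have the same sign everywhere.
\end{lemma}
\begin{proof}
Choose smooth nondecreasing functions $F_i$, equal to $0$ on $(-\infty,-1]$ and to $\Delta_i$ on $[1,\infty)$, with $F_i(0)=t_i-c_i$ and $F_i'(0)>0$.
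Each cell $R_i=\{\psi=c_i\}$ contains a closed ball on which no $g_j$ vanishes.
Let $\chi_i$ be a smooth function supported in that ball, with $\int\chi_i\,dQ=1$.
Define
\begin{equation*}
r=c_1+\sum_{i=1}^{L-1}F_i(g_i/\epsilon)+\sum_{i=1}^Lz_i\chi_i ,
\end{equation*}
where the $z_i$ are chosen so that $\int_{R_i}(r-c_i)\,dQ=0$.
Then $z_i=O(\epsilon)$ and $\int r\,dQ=1$.
For small $\epsilon$, we have $c_1/2\leq r\leq2c_L$, and we set $p=rq$.
All constants below are independent of $\epsilon$.

By compactness, for small $\epsilon$ we have $\{g_{i+1}\geq-\epsilon\}\subset\{g_i>\epsilon\}$, and the sets $\{|g_i|\leq\epsilon\}$ miss the balls.
Hence $r=c_i+F_i(g_i/\epsilon)$ on $\{|g_i|\leq\epsilon\}$, and $r=\psi+O(\epsilon)$ outside these sets.
This proves the claim about signs and shows that $E(\psi)=O(\epsilon)$.
It also shows that, for $h$ below a fixed constant, $|r-t_i|\leq h$ implies $|g_i|\lesssim\epsilon h$. For such $h$,
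\begin{equation}\label{equ:thin}
Q(|r-t_i|\leq h)\lesssim\epsilon h .
\end{equation}

Let $\phi$ be optimal, with levels $c_i'$ and thresholds $t_i'$.
Since $E(\phi)\leq E(\psi)$, inequality~\eqref{equ:quad} gives $\norm{\phi-\psi}^2_{L_2(Q)}=O(\epsilon)$.
Thus $\delta:=\max_i|c_i'-c_i|=O(\sqrt\epsilon)$, and $|t_i'-t_i|\lesssim\delta$.
Put $\phi_0=\sum_ic_i'\mathbf 1_{R_i}$.
By~\eqref{equ:centroid}, $E(\phi_0)-E(\psi)\gtrsim\delta^2$.
The rules $\phi$ and $\phi_0$ differ only where $r$ lies between $t_i$ and $t_i'$ for some $i$.
By~\eqref{equ:tie} and~\eqref{equ:thin}, $E(\phi_0)-E(\phi)\lesssim\epsilon\delta^2$.
For small $\epsilon$, these two bounds force $\delta=0$, so $\phi=\psi$ almost everywhere.
\end{proof}

For part (a), take a maximal $(\rho/2)$-separated subset of $\Gamma$, with $N$ points.
The balls of diameter $\rho$ about these points cover $\Gamma$.
The concentric open balls of radius $\rho/4$ are disjoint, each has probability $\gtrsim\rho^d$, and $\dist(r,T)\leq\Lambda\rho$ on all of them.
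Lemma~\ref{lem:margin} gives $N\rho^d\lesssim L^{3/2}\rho$.

In part (b), condition (i) is necessary by part (a), condition (ii) because the levels are centroids, and condition (iii) because $r$ is continuous.
Conversely, assume (i)--(iii).
Let $B_i$ be the boundary of $\{\psi>c_i\}$ relative to $\Omega$.
Let $g_i$ be the distance to $B_i$, taken positive on $\{\psi>c_i\}$ and negative elsewhere.
This function is Lipschitz because $\Omega$ is convex.
Condition (iii) gives $\{g_{i+1}\geq0\}\subset\{g_i>0\}$.
By (i), for $h\leq1$ the set $\{|g_i|\leq h\}$ is covered by $\beta h^{-(d-1)}$ balls of diameter $3h$, so its probability is $O(h)$.
Lemma~\ref{lem:realize} now applies and yields a Lipschitz ratio. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:curv}}\label{app:curv}
Let $0\leq\eta\leq1$ be continuous, with compact support in $(0,1)^d\cap\{\nabla r\neq0\}$.
By the coarea formula and the implicit function theorem, the image of $\eta\,dx$ under $r$ has the continuous density $u\mapsto\int_{\{r=u\}}\eta\,|\nabla r|^{-1}d\haus^{d-1}$.
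Letting $h\to0$ in Lemma~\ref{lem:margin} bounds the sum of this density over $T$ by $CL^{3/2}$.
Letting $\eta$ increase to one, we obtain
\begin{equation}\label{equ:invgrad}
\int_{\Gamma^\circ\setminus\Sigma}\frac{d\haus^{d-1}}{|\nabla r|}\leq CL^{3/2}.
\end{equation}
Since $1+|\mathrm{II}|\lesssim\Lambda/|\nabla r|$, part (a) follows.

Within distance $\rho$ of a point of $\Sigma$, Taylor's theorem gives $\dist(r,T)\leq\Lambda\rho^2$.
The packing argument used for Theorem~\ref{thm:pc}(a) now yields $N\rho^d\lesssim L^{3/2}\rho^2$, which is part (b).

Let $d=2$. Then $\Sigma$ is finite by (b).
A closed curve has total curvature at least $2\pi$, so by (a), $\Gamma^\circ\setminus\Sigma$ contains at most $CL^{3/2}$ closed curves.
Take $x_0\in\Sigma$ and a closed disc $B\subset(0,1)^2$ about $x_0$ that contains no other point of $\Sigma$.
Let $S=\{|x-x_0|:x\in\Gamma\cap B,\ x\neq x_0\}$.
The map $x\mapsto|x-x_0|$ is $1$-Lipschitz and $|\nabla r(x)|\leq\Lambda|x-x_0|$, so~\eqref{equ:invgrad} gives
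\begin{equation*}
\int_S\frac{d\rho}{\rho}\leq\int_{\Gamma\cap B\setminus\{x_0\}}\frac{d\haus^1}{|x-x_0|}<\infty .
\end{equation*}
Hence there is a sequence of circles about $x_0$, with radii decreasing to zero, that miss $\Gamma$.
The part of $\Gamma$ between two consecutive circles is a compact one-dimensional manifold without boundary, and thus a union of closed curves.
There are only finitely many such curves, so $x_0$ is isolated in $\Gamma$.
The rule is then constant on a punctured disc about $x_0$, and we give it the same value at $x_0$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\noindent\textbf{Part (a).}
Fix a smooth nonconstant likelihood ratio $r_0$ that equals one on $\{x_1\leq\frac12\}$.
Fix a smooth radial function $\eta$, supported in the unit ball, with $\int\eta=0$.
We require that $\eta=1$ for $|x|\leq\frac14$, that $\eta$ falls to zero with nonzero radial derivative on $\frac14<|x|\leq\frac12$, and that $\eta\leq0$ beyond.
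Place $\asymp\rho^{-d}$ disjoint balls of radius $\rho$, with centers $z$, inside the half cube.
Set
\begin{equation*}
r(x)=r_0(x)+\epsilon\sum_z\eta\Bigl(\frac{x-z}{\rho}\Bigr),\qquad\epsilon=KL^{-3/2},
\end{equation*}
where $K$ is a large constant.
For large $L$, this is a likelihood ratio with the same range as $r_0$.

We claim that every optimal rule has a threshold in $(1,1+\epsilon)$.
Otherwise one cell contains both $\{0<r-1<\epsilon/3\}$ and $\{2\epsilon/3<r-1<\epsilon\}$.
Both sets have probability $\gtrsim1$, and the centroid of one of them is at least $\epsilon/6$ from the level of the cell.
Giving that set its own level gains $\gtrsim K^2L^{-3}$.
To free a level, we merge two cells as in~\cite{kartowsky}.
Some $i<L$ has $w_i+\Delta_i\lesssim1/L$, and for large $L$ this $R_i$ is not the cell just considered.
Giving $R_i$ the level $c_{i+1}$ costs $\lesssim L^{-3}$.
For large $K$, this contradicts optimality.

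Therefore $\Gamma^\circ\setminus\Sigma$ contains $\asymp\rho^{-d}$ spheres, one in each ball, with radii between $\rho/4$ and $\rho/2$.
If $\rho=\epsilon$, the Lipschitz constant of $r$ stays bounded.
Covering the spheres requires $\gtrsim\rho^{-d}$ balls of diameter $\rho$, so $\beta\gtrsim1/\rho\asymp L^{3/2}$.
If $\rho=\sqrt\epsilon$ and $d\geq2$, the $C^2$ norm stays bounded, and the spheres have total curvature $\asymp\rho^{-d}\rho^{d-2}\asymp L^{3/2}$.
When $d=2$, their number is also $\asymp L^{3/2}$.

\medskip
\noindent\textbf{Parts (b) and (c).}
We apply Lemma~\ref{lem:realize} with $L=2$, choosing $c_1<1<c_2$ so that $\int\psi\,dQ=1$.
Measure $x_1$ and $x_2$ from the center of the cube.

For (b), take $g_1=x_1x_2|x|^{\alpha-1}$, which is $C^{1,\alpha}$.
In polar coordinates, $\{|g_1|\leq h\}$ has area $\lesssim h\int_0^1\rho^{-\alpha}d\rho=O(h)$.

For (c), let $F\subset(0,1)$ be a Cantor set of positive length.
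Let $G:[0,1]\to[0,\frac18]$ be smooth and vanish exactly on $F$.
Take $g_1=x_1^2+x_2^2-G(x_3)$.
For fixed $x_3,\dots,x_d$, the set $\{|g_1|\leq h\}$ has area at most $2\pi h$, so the lemma applies.
The set $\{r<t_1\}=\{g_1<0\}$ has one component for each component of $[0,1]\setminus F$.
These accumulate at every point of $\{x_1=x_2=0,\ x_3\in F\}$, which has positive $\haus^{d-2}$ measure. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lock}}\label{app:lock}
We slide a long block of levels past $v$ and compute the second derivative of $D$ along the way.
Only the intervals nearest $v$ contribute to leading order, and these are almost equally spaced.
Three lemmas prepare the computation.
We write $f$ for the density of $\mu$ where it exists, and $y_\pm=\max(\pm y,0)$.

\begin{lemma}[Tengstrand~\cite{tengstrand}]\label{lem:density}
Let $k+l=d\geq2$, and let $\omega$ be smooth and compactly supported on $\real^k\times\real^l$, with $\omega(0)>0$.
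The image of $\omega\,dx$ under $(x',x'')\mapsto|x'|^2-|x''|^2$ has density $a_0(y)+a_1(y)s(y)$ near zero, where $a_0$ and $a_1$ are smooth, $a_1(0)>0$, and
\begin{equation*}
s(y)=\begin{cases}
(-1)^{l/2}\,y_+^{d/2-1}&\text{if $l$ is even},\\
(-1)^{k/2}\,y_-^{d/2-1}&\text{if $l$ is odd and $k$ is even},\\
\pm y^{d/2-1}\log|y|&\text{if $k$ and $l$ are odd}.
\end{cases}
\end{equation*}
For $k=l=1$, $s(y)=-\log|y|$.
\end{lemma}
The signs we need can be checked in polar coordinates.
The definite cases are immediate.
Otherwise the density is a positive multiple of $\int_{y_-}^\infty\bar\omega(y+z,z)(y+z)^{k/2-1}z^{l/2-1}dz$, where $\bar\omega(|x'|^2,|x''|^2)$ is the spherical average of $\omega$.
For even $k$, the integral from $0$ to $\infty$ is smooth in $y$, and subtracting the integral from $0$ to $y_-$ gives the stated term. Even $l$ is symmetric.
For $k=l=1$, the integral tends to $+\infty$ as $y\to0$.

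\begin{lemma}\label{lem:second}
Let $c_j(\sigma)=c_je^{\sigma\xi_j}$, and let $D(\sigma)$ be the merit of the threshold rule with these levels.
Put $\xi_0=\xi_{L+1}=0$.
Suppose $\mu$ has a density near every $I_j$ with $\xi_j\neq0$, continuous at the endpoints of these intervals. Then
\begin{equation}\label{equ:second}
D''(\sigma)=\sum_{j=1}^LV_j\xi_j^2-\sum_{j=0}^L\kappa_j(\xi_{j+1}-\xi_j)^2,
\end{equation}
where all quantities are evaluated at $\sigma$, and
\begin{align}
V_j&=\Bigl[u(u-c_j)f(u)\Bigr]_{t_{j-1}}^{t_j}-c_j\int_{I_j}f,\label{equ:V1}\\
\kappa_j&=\frac{f(t_j)(t_j-c_j)(c_{j+1}-t_j)}{\log(c_{j+1}/c_j)}\qquad(0<j<L),\nonumber
\end{align}
with $\kappa_0=mf(m)(c_1-m)$ and $\kappa_L=Mf(M)(M-c_L)$.
If $f$ is absolutely continuous on $I_j$, then
\begin{equation}\label{equ:V2}
V_j=\int_{I_j}(u-c_j)\bigl(uf'(u)+2f(u)\bigr)\,du .
\end{equation}
\end{lemma}
\begin{proof}
Since $D=1+\int\max_j(u\log c_j-c_j)\,d\mu$, we have $D'=\sum_j\xi_j\int_{I_j}(u-c_j)f\,du$.
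Write $a_j=t_j-c_j$, $a_j'=c_{j+1}-t_j$ and $\lambda_j=\log(c_{j+1}/c_j)$.
Differentiating $t_j\lambda_j=c_{j+1}-c_j$ gives
\begin{equation}\label{equ:speed}
\frac{dt_j}{d\sigma}=\frac{a_j\xi_j+a_j'\xi_{j+1}}{\lambda_j}=t_j\,\frac{a_j\xi_j+a_j'\xi_{j+1}}{a_j+a_j'} .
\end{equation}
Hence
\begin{equation*}
D''=\sum_{j=1}^{L-1}\frac{f(t_j)}{\lambda_j}(a_j\xi_j+a_j'\xi_{j+1})^2-\sum_{j=1}^Lc_j\xi_j^2\int_{I_j}f .
\end{equation*}
The identity $(ax+a'y)^2=(a+a')(ax^2+a'y^2)-aa'(x-y)^2$ turns this into~\eqref{equ:second}.
Writing the bracket in~\eqref{equ:V1} as the integral of its derivative gives~\eqref{equ:V2}.
\end{proof}

We call $c_1-t_0,\ t_1-c_1,\ c_2-t_1,\dots$ the \emph{half-widths}, and we put $e_j=\frac12(t_{j-1}+t_j)-c_j$.

\begin{lemma}\label{lem:widths}
For stationary levels, the logarithms of the two half-widths meeting at $t_j$ differ by at most $\log(c_{j+1}/c_j)$.
If $\mu$ has a positive density on $I_j$, those of the two meeting at $c_j$ differ by at most the oscillation of $\log f$ on $I_j$.
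Moreover, with $\bar f$ the average of $f$ on $I_j$,
\begin{equation}\label{equ:offset}
|e_j|\leq\frac1{\bar f}\int_{I_j}|f-\bar f| .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{equ:ratio}.
The second follows from $\int_{t_{j-1}}^{c_j}(c_j-u)f=\int_{c_j}^{t_j}(u-c_j)f$ by bounding $f$ above and below.
For the third, let $u_0$ be the midpoint of $I_j$. Then $-e_j|I_j|\bar f=\int_{I_j}(u-u_0)(f-\bar f)$.
\end{proof}

\noindent\textbf{Step 1: The density near $v$.}
Take a smooth partition of unity near $\{r=v\}$.
Near any point other than $x_0$, we can use $r$ as a coordinate.
On a face of $\Omega$, transversality lets us do so while keeping the coordinates that define the face.
These pieces contribute smooth densities.
Near $x_0$, we apply the Morse lemma and Lemma~\ref{lem:density}.
Thus
\begin{equation}\label{equ:expansion}
f(v+y)=a_0(y)+a_1(y)s(y),\qquad a_1(0)>0 .
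\end{equation}
In part (a), $s(y)=-\log|y|$.
In part (b), $s(y)$ is $\sqrt{y_+}$, $-\sqrt{y_-}$, $-\sqrt{y_+}$ or $\sqrt{y_-}$, for index $0$, $1$, $2$ or $3$, respectively.
Put $\alpha=d/2-1\in\{0,\frac12\}$.
Then $|f^{(k)}(v+y)|\lesssim|y|^{\alpha-k}$ for $k=1,2$.
Also $f\gtrsim1$ near $v$, because $\{r=v\}$ separates the open cube and so contains an interior regular point.

\medskip
\noindent\textbf{Step 2: The optimal intervals near $v$.}
The optimal loss tends to zero and $\mu$ has full support, so $\max_j|I_j|\to0$.
Renumber the intervals so that $t_{-1}\leq v<t_0$.
Put $\delta=|I_0|$ and $K=\lfloor\delta^{-3/4}\rfloor$.
Pass to a subsequence along which $\theta_L\to\theta\in[0,1]$. It suffices to identify $\theta$.

For any sequence of intervals shrinking to $v$, inequality~\eqref{equ:offset} gives $e_j=o(|I_j|)$.
When $d=3$, this holds because $f$ is continuous and positive.
When $d=2$, it holds because $\log|y|$ has bounded mean oscillation and $\bar f\to\infty$.
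Together with~\eqref{equ:ratio}, this shows that neighboring half-widths near $v$ have ratio tending to one.
In particular, for each fixed $j$,
\begin{equation}\label{equ:grid}
(t_j-v)/\delta\to\theta+j,\qquad(c_j-v)/\delta\to\theta+j-\tfrac12 .
\end{equation}

On each component of $\{\delta/2\leq|u-v|\leq\delta^{1/8}\}$, the variation of $\log f$ is bounded independently of $\delta$.
This is clear for $d=3$.
For $d=2$, it follows from $|f'/f|\lesssim1/(|y|\log(1/|y|))$.
By Lemma~\ref{lem:widths} and~\eqref{equ:grid}, all intervals within $\delta^{1/8}$ of $v$ have half-widths $\asymp\delta$.
By the preceding paragraph, so does the next interval on either side.
There are therefore $\gtrsim\delta^{-7/8}$ such intervals on each side, which is far more than $K$.
Using~\eqref{equ:offset} once more, we obtain, for $2\leq|j|\leq K+1$,
\begin{equation}\label{equ:far}
|I_j|\asymp\delta,\qquad\dist(I_j,v)\asymp|j|\delta,\qquad|e_j|\lesssim\delta/|j| .
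\end{equation}
Here the last bound comes from $|e_j|\lesssim\delta^2(|j|\delta)^{\alpha-1}$.

\medskip
\noindent\textbf{Step 3: Sliding the levels.}
Apply Lemma~\ref{lem:second} with
\begin{equation*}
\xi_j=\frac\delta v\Bigl(1-\frac{|j|}K\Bigr)_+,\qquad|\sigma|\leq1 .
\end{equation*}
Every level and threshold moves by $O(\delta)$.
The logarithmic mean is homogeneous, so the endpoints of $I_j(\sigma)$ are those of $e^{\sigma\xi_j}I_j(0)$ up to $O(\delta/K)$.
Hence the levels stay in order, and $e_j(\sigma)=e^{\sigma\xi_j}e_j(0)+O(\delta/K)$.
It follows that, for some constant $j_0$, the bounds~\eqref{equ:far} hold for all $|\sigma|\leq1$ and $j_0\leq|j|\leq K+1$.

For fixed $j$, equations~\eqref{equ:speed} and~\eqref{equ:grid} show that $(t_j(\sigma)-v)/\delta\to\theta+\sigma+j$ in $C^1[-1,1]$.
Likewise $(c_j(\sigma)-v)/\delta\to\theta+\sigma+j-\frac12$ uniformly.
A threshold that crosses $v$ thus does so with speed $\asymp\delta$.
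Hence $D'$ is absolutely continuous, and~\eqref{equ:second} holds for all but finitely many $\sigma$, even when $f$ is unbounded.

Consider the second sum in~\eqref{equ:second}.
It has $2K$ nonzero terms, each $\lesssim\delta f(t_j)(\delta/K)^2$.
We have $\int_{-1}^1f(t_j(\sigma))\,d\sigma\lesssim\log(1/\delta)$, by~\eqref{equ:far} when $|j|\geq j_0$ and by the speed estimate otherwise.
The norm of this sum in $L_1[-1,1]$ is therefore $\lesssim\delta^3K^{-1}\log(1/\delta)=o(\delta^{3+\alpha})$.

For the first sum, let $H=uf'+2f$.
When $j_0\leq|j|\leq K$, equations~\eqref{equ:V2} and~\eqref{equ:far} give
\begin{equation}\label{equ:dom}
|V_j|\leq|H(c_j)|\,|I_j|\,|e_j|+|I_j|^3\sup_{I_j}|H'|\lesssim\delta^{1+\alpha}|j|^{\alpha-2}.
\end{equation}
For fixed $j$, we use~\eqref{equ:V1}, which is linear in $f$.
By~\eqref{equ:expansion}, uniformly for bounded $y$,
\begin{equation*}
f(v+\delta y)=\gamma+a_1(0)\delta^\alpha s(y)+o(\delta^\alpha),
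\end{equation*}
where $\gamma=O(\log(1/\delta))$ does not depend on $y$.
By~\eqref{equ:V2}, the constant $\gamma$ contributes $2\gamma|I_j|e_j=o(\delta^{1+\alpha})$ to $V_j$.
By~\eqref{equ:V1}, the remainder also contributes $o(\delta^{1+\alpha})$.
Since the rescaled thresholds converge in $C^1$ and $s$ is locally integrable, we get, in $L_1[-1,1]$,
\begin{equation*}
\frac{V_j(\sigma)}{\delta^{1+\alpha}}\to va_1(0)\,\tau(\theta+\sigma+j),\qquad
\tau(y):=\frac{s(y-1)+s(y)}2-\int_{y-1}^ys .
\end{equation*}
The bound~\eqref{equ:dom} is summable in $j$, so we may sum these limits:
\begin{equation}\label{equ:limit}
\frac{D''(\sigma)}{\delta^{3+\alpha}}\to\frac{a_1(0)}v\,Z(\theta+\sigma)\quad\text{in }L_1[-1,1],\qquad Z(y):=\sum_{j\in\mathbb Z}\tau(y+j).
\end{equation}

\medskip
\noindent\textbf{Step 4: Identifying the phase.}
The periodic function $Z$ is the total error of the trapezoidal rule applied to $s$, a quantity familiar from singular quadrature~\cite{navot}.
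For $0<y<1$, Stirling's formula and the Euler-Maclaurin formula give, respectively,
\begin{equation*}
Z(y)=-\log(2\sin\pi y)\quad\text{if }s=-\log|y|,\qquad
Z(y)=\zeta(-\tfrac12,y)\quad\text{if }s=\sqrt{y_+}.
\end{equation*}
The other cases follow by a change of sign or a reflection.
In each case $Z$ has mean zero, so $Z=U''$ for a $1$-periodic $C^1$ function $U$.
Optimality gives $D'(0)=0$ and $D(\sigma)\leq D(0)$.
Integrating~\eqref{equ:limit} twice, we find
\begin{equation*}
U(\theta+\sigma)-U(\theta)-\sigma U'(\theta)\leq0,\qquad|\sigma|\leq1 .
\end{equation*}
The choices $\sigma=\pm1$ show that $U'(\theta)=0$.
Therefore $\theta$ is a global maximizer of $U$.

In part (a), $U'(y)=-\int_0^y\log(2\sin\pi z)\,dz$.
This is positive on $(0,\frac12)$ and negative on $(\frac12,1)$, so $\theta=\frac12$.

For $s=\sqrt{y_+}$, the rule $\partial_y\zeta(z,y)=-z\,\zeta(z+1,y)$ gives, up to an additive constant in $U$,
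\begin{equation*}
U=\tfrac4{15}\zeta(-\tfrac52,\cdot),\qquad U'=\tfrac23\zeta(-\tfrac32,\cdot),\qquad Z''=-\tfrac14\zeta(\tfrac32,\cdot)<0 .
\end{equation*}
So $Z$ is strictly concave on $[0,1]$, with mean zero and equal values at the endpoints.
On the circle, $U'$ therefore has one arc of strict increase and one of strict decrease.
Having mean zero, it has exactly two zeros, and it changes sign at both.
Since $U'(0)=\frac23\zeta(-\frac32)<0$, they lie in $(0,1)$.
The smaller zero $\theta_-$ is the unique minimizer of $U$, and the larger zero $\theta_+$ is the unique maximizer.
This settles index $0$.
Replacing $s$ by $-s$ exchanges the two, which settles index $2$.
Replacing $s(y)$ by $s(-y)$ replaces $\theta$ by $1-\theta$, which settles indices $3$ and $1$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}
We first show that stationary levels are unique when $f$ is nearly constant in a norm that tolerates the singularities arising for $d\geq4$.
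We then adjust $f$ for one value of $L$ at a time, without disturbing earlier adjustments.
Since $b$ is homogeneous, multiplying $q$ or $r$ by a constant changes neither the optimal cells nor the phase.
We may thus work with unnormalized $q$ and $r$, and normalize at the end.
Take $[m,M]=[\frac12,\frac32]$, and for Lipschitz functions on this interval put
$\norm f_*=\norm f_\infty+\norm{f'}_\infty+\Var(f')$, where $\Var$ is total variation.

The next lemma follows Fleischer's idea~\cite{fleischer} of deducing uniqueness from the sign of the Hessian at all stationary points.
Its last assertion is the classical cube root law~\cite{panter,poor}.

\begin{lemma}\label{lem:unique}
There is $0<\eta_0<\frac12$ such that, if $\norm{f-1}_*<\eta_0$, then for every $L$ there is exactly one stationary vector of levels.
It is optimal and depends continuously on $f$.
As $L\to\infty$, the fraction of its thresholds below a fixed $v\in(m,M)$ tends to $\nu([m,v])/\nu([m,M])$, where $d\nu=(f(u)/u)^{1/3}du$.
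\end{lemma}
\begin{proof}
At a stationary vector, all half-widths are $\asymp1/L$ by Lemma~\ref{lem:widths}.
Thus $\kappa_j\gtrsim1/L$ for $0\leq j\leq L$.
Since $\xi_0=0$, the Cauchy-Schwarz inequality shows that the second sum in~\eqref{equ:second} is $\gtrsim L^{-2}\max_j\xi_j^2$.
Let $G=uf'/f$.
By~\eqref{equ:V2} and stationarity, $V_j=\int_{I_j}(u-c_j)(G-\gamma)f$ for any constant $\gamma$.
Hence $\sum_j|V_j|\lesssim L^{-2}\Var(G)\lesssim\eta_0L^{-2}$.
For small $\eta_0$, the Hessian of $D$ in the variables $\log c_j$ is therefore negative definite at every stationary vector.

Let $\mathcal F$ be the Flynn and Gray map, which replaces each $c_j$ by the mean of $\mu$ on $I_j$.
It extends to a continuous map of the simplex $\{m\leq c_1\leq\dots\leq c_L\leq M\}$ into itself, and it is $C^1$ in the interior.
It has no fixed point on the boundary of the simplex.
Indeed, some half-width vanishes there, and at a fixed point this forces its neighbors, and then all half-widths, to vanish.
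So $\mathrm{id}-\mathcal F$ has Brouwer degree one.
Its $j$th component is $-\mu(I_j)^{-1}\partial D/\partial\log c_j$, so its Jacobian determinant is positive at every zero.
There is thus exactly one zero.
It is optimal because optimal levels are stationary.
Continuity in $f$ follows from uniqueness and compactness.

Finally, the loss on a short interval $I$ quantized to its mean is $(1+o(1))\nu(I)^3/24$, uniformly in $I$.
Let $\nu_-=\nu([m,v])$ and $\nu_+=\nu([v,M])$, and let $\lambda$ be a limit point of the fraction in question.
Apply Jensen's inequality on each side of $v$, and compare with $L$ intervals of equal $\nu$-measure.
This gives $\nu_-^3/\lambda^2+\nu_+^3/(1-\lambda)^2\leq(\nu_-+\nu_+)^3$, which forces $\lambda=\nu_-/(\nu_-+\nu_+)$.
\end{proof}

\noindent\textbf{Step 1: The likelihood ratio.}
Center the cube at the origin.
By~\cite[Lemma~8.2]{milnor}, there is a smooth function on $\real^d$ that equals $x_1$ outside a compact set and has exactly two critical points.
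They are nondegenerate, of indices one and two, and the first has the smaller critical value.
By rescaling and translating, we confine the modification of $x_1$ to a small ball near $\frac14e_2$ and make the two critical values $0$ and a small $v_0>0$.
Make the mirror image modification near $-\frac14e_2$, so that the resulting function $g$ is odd.
Put $r=1+g$ and $v=1+v_0$.
Then $r$ has range $[\frac12,\frac32]$, and the level set $\{r=v\}$ is as required in Condition 2, with a critical point of index two.

Let $f_1$ be the density of $r$ under Lebesgue measure.
We claim that $\norm{f_1}_*<\infty$.
This density equals one near $m$ and $M$, and it is smooth except at $1$ and $1\pm v_0$.
At those points, Lemma~\ref{lem:density} applies.
For $d\geq5$, it shows that $f_1'$ is absolutely continuous.
For $d=4$, the singular terms at $1\pm v_0$ are smooth multiples of $y_+$, whose derivatives have bounded variation.
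At the remaining value, $f_1(1+y)=a_0(y)+a_1(y)\,y\log|y|$ with $a_0$ and $a_1$ smooth.
This function is even in $y$ because $g$ is odd.
Averaging over $\pm y$ turns the singular term into a smooth multiple of $y^2\log|y|$, which proves the claim.

\medskip
\noindent\textbf{Step 2: The density $q$.}
Let $\omega(x_2)\geq0$ be smooth, with integral one, and supported in $|x_2|<\frac18$, where $g=x_1$.
For a smooth positive function $f_0$, set
\begin{equation*}
q(x)=\epsilon+\omega(x_2)f_0(1+x_1).
\end{equation*}
The image of $q\,dx$ under $r$ has density $f=f_0+\epsilon f_1$.
Fix $\epsilon>0$ with $\epsilon\norm{f_1}_*<\eta_0/2$.

\medskip
\noindent\textbf{Step 3: Prescribing the phases.}
Start from $f^{(0)}=1+\epsilon f_1$.
Suppose $f^{(k-1)}$ and $L_1,\dots,L_{k-1}$ have been chosen.
Take an open subinterval of $(m,v)$ containing no threshold of these $k-1$ optimal rules.
Let $\varphi_k\not\equiv0$ be smooth and supported there, with
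\begin{equation*}
\int\varphi_k\,du=\int u\varphi_k\,du=0,\qquad\norm{\varphi_k}_*\leq2^{-k-1}\eta_0,\qquad\norm{\varphi_k}_{C^k}\leq2^{-k}.
\end{equation*}
Lemma~\ref{lem:unique} applies to $f^{(k-1)}+z\varphi_k$ for $0\leq z\leq1$.
The two moment conditions keep the earlier level vectors stationary, and hence optimal.

For a given $L$, let $n_L(z)=j-\theta_L$, where $t_{j-1}\leq v<t_j$.
This quantity is continuous in the thresholds, including when one of them crosses $v$, and so it is continuous in $z$.
By Lemma~\ref{lem:unique}, $n_L(z)/L\to\nu_-/(\nu_-+\nu_+)$.
Here $\nu_+$ does not depend on $z$, and $\nu_-$ is strictly concave in $z$, so the limit is not constant.
For a large enough $L_k>L_{k-1}$, the range of $n_{L_k}$ is therefore an interval of length greater than one.
We may thus choose $z_k$ with $\theta_{L_k}=\vartheta_k$, and we put $f^{(k)}=f^{(k-1)}+z_k\varphi_k$.

The function $f_0=1+\sum_kz_k\varphi_k$ is smooth and positive, and $f=f_0+\epsilon f_1$ satisfies $\norm{f-1}_*<\eta_0$.
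Each chosen level vector is stationary for $f$, so it is the unique optimum.
Normalizing $q$ and $p=rq$ to have integral one completes the proof. $\blacksquare$

\end{document}
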